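# Fair Scoring on a Range of Thresholds: The Exact Rate for Scalar Rank Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** ROC-based constraints make a scoring function fair on a range of thresholds by imposing parity on a grid. They were introduced because scalar summaries such as the AUC can miss large disparities. We determine how far this approach can be improved. Among all families of $m$ continuous constraints that change sign when the groups are exchanged, an evenly spaced grid is exactly optimal, and leaves a disparity of order $1/m$. Other scalar summaries behave very differently. One constraint on ranked lists of $d$ individuals can accept every score that is fair up to acceptance rate $\alpha$, and still force an exponentially small disparity up to any rate $\beta<\alpha$. Our main result is the exact exponent: the best possible guarantee is $q^{-d/3+O(\log d)}$, where $q=(\sqrt{1-\beta}+\sqrt{\alpha-\beta})^2/(1-\alpha)$. For $\beta=\alpha$ it is $\Theta(d^{-2})$. We also construct two scores that agree on every rank statistic of order $d$, one fair on the whole range and the other unfair throughout it.

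## 1 INTRODUCTION

Lenders, hospitals and courts often compute a risk score first and choose a decision threshold later. The score should then treat sensitive groups alike at every threshold that may be used. Requiring this at all other thresholds as well can waste ranking performance.

Early fairness measures for scores compare group-wise AUCs (Beutel et al., 2019; Borkan et al., 2019; Kallus and Zhou, 2019). Vogel et al. (2021) unified these measures and argued that, as scalar summaries, they cannot target a range of thresholds. They proposed to constrain inter-group ROC curves at finitely many points instead. Their Proposition 1 bounds the remaining disparity by a multiple of the spacing between the points. This leaves two questions. Can better constraints beat the grid? And does the AUC fail because it is a scalar, or because it compares only two individuals at a time?

**Example 1 (Loan approval).** A lender will approve at most a quarter of the creditworthy applicants. In this regime, their approval rates in the two groups must differ by at most $10^{-3}$. To protect accuracy, the lender's fairness rule must admit every score that is exactly fair on the top half of these applicants.

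**Contributions.** We first show that the grid is exactly optimal among *signed* constraints, which measure the advantage of one group over the other. Example 1 requires 250 of them.

We then extend AUC-based constraints from pairs to lists of $d$ individuals. One such constraint with $d=21$ solves Example 1. In general, the smallest list length that guarantees disparity $\varepsilon$ is
$$d=(3+o(1))\,\frac{\log(1/\varepsilon)}{\log q}.$$
The lower bound covers every linear combination of the exponentially many rank statistics of order $d$. Finally, an explicit example shows that arbitrary nonlinear use of these statistics can save at most a factor $O(\log\log(1/\varepsilon))$ in $d$.

**Outline.** Section 2 gives notation and related work. Section 3 treats signed constraints and defines listwise ones. Section 4 states the main results, and Section 5 concludes. All proofs are in the supplementary material.

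## 2 BACKGROUND & RELATED WORK

### 2.1 Probabilistic Framework

An individual has features $X$, a label $Y\in\{-1,+1\}$ and a group $Z\in\{0,1\}$. For a scoring function $s$, let $G_s^{(z)}$ and $H_s^{(z)}$ be the c.d.f.'s of $s(X)$ among the positives and the negatives of group $z$. We assume they are continuous, which random tie-breaking ensures. Our guarantees are worst-case over the data distribution, so we identify a score with these four c.d.f.'s.

At threshold $t$, group $z$ has true positive rate $r_z(t)=1-G_s^{(z)}(t)$. We study parity in these rates. False positive rates are treated in the same way.

**Definition 1 (Disparity profile).** For $u\in[0,1]$, let
$$D_s(u)=r_1(t)-r_0(t),\qquad\text{where }t\in[-\infty,\infty]\text{ satisfies }\tfrac12\big(r_0(t)+r_1(t)\big)=u.$$
Write $\|D_s\|_\beta=\max_{u\le\beta}|D_s(u)|$. The score is *$\alpha$-fair* if $\|D_s\|_\alpha=0$.

Both rates are monotone, so $D_s$ is well defined and 2-Lipschitz, with $D_s(0)=D_s(1)=0$. For $\rho\in(0,1]$, let $\mathcal S_\rho$ be the set of scores whose profile is $2\rho$-Lipschitz. Taking $\rho=1$ imposes no restriction.

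### 2.2 ROC-based Fairness

The pointwise constraint of Vogel et al. (2021) at level $u$ asks the inter-group ROC curve to pass through $(u,u)$, that is, $D_s(u)=0$. Their Assumption 1 requires continuous score densities between two constants $b$ and $B$. It implies $s\in\mathcal S_\rho$ with $\rho=(B-b)/(B+b)$. Under this assumption, they show that exact constraints on a grid of $[0,1]$ with spacing $h$ give $\|D_s\|_1\le h(B+b)/(2b)$.

### 2.3 Certifying Equality of Distributions

**Finite checklists.** Smola and Smola (2026) show that finitely many differences of group expectations cannot certify fairness. They identify the best residual, in a kernel norm, as a Kolmogorov width. Our Theorem 1 allows nonlinear criteria and concerns the disparity at a threshold. Its proof is the Borsuk–Ulam argument from the theory of widths (Pinkus, 1985).

**Rank statistics.** Lehmann (1951) observed that a Cramér–von Mises distance between two laws can be written in terms of rank probabilities. In the language of word limits, Hàn et al. (2020) show that patterns of length three force uniformity, with a cube-root error bound. Thus order three settles fairness on the *full* range. Rank probabilities are also the signature coefficients of a monotone path, whose reconstruction was studied by Chang et al. (2016).

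These results concern the entire distribution. Here one part must be controlled while the rest stays free, and we know of no earlier rate for this problem. Our upper bound weights Lehmann's statistic. Our lower bound uses polynomial inequalities in the spirit of Nisan and Szegedy (1994). Theorem 3 builds on a pulse sequence from quantum control (Uhrig, 2007; Yang and Liu, 2008).

## 3 FROM POINTWISE TO LISTWISE CONSTRAINTS

### 3.1 Limitations of Signed Constraints

A *signed criterion* is a real function of the four c.d.f.'s that is continuous under uniform convergence and changes sign when the groups are exchanged. Examples include $D_s(u)$ and the intra-group and inter-group AUC gaps.

**Theorem 1.** *Let $m\ge1$, $\beta\in(0,1]$ and $h=\min\{\beta/(m+\frac12),\,1/(m+1)\}$.*

1. *Any $m$ signed criteria vanish simultaneously at some $s\in\mathcal S_\rho$ with $\|D_s\|_\beta=\rho h$.*
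2. *If $s\in\mathcal S_\rho$ and $D_s(kh)=0$ for $k=1,\dots,m$, then $\|D_s\|_\beta\le\rho h$.*

So the constant $(B+b)/(2b)$ above improves to $(B-b)/(B+b)$, which is less than one. On $\mathcal S_\rho$, no choice of signed criteria improves it further.

### 3.2 A Family of Listwise Constraints

Let $w=w_1\cdots w_k$ be a word whose letters are the four conditional laws of the score. Its *pattern probability* is
$$\pi_w(s)=\mathbb P\{S_1>\dots>S_k\},\qquad S_i\sim w_i\text{ independent}.$$
Words of length two give the group-wise AUCs. Like an AUC, each $\pi_w$ depends only on ranks and is estimated without bias by a $U$-statistic.

**Definition 2 (Listwise constraint).** A *statistic of order $d$* is an affine combination $\Phi$ of the $\pi_w$ with $|w|\le d$. A *constraint of order $d$* is a condition $\Phi(s)\in I$, where $I$ is a closed interval, possibly a point or a half-line. It is *$\alpha$-relevant* if every $\alpha$-fair score in $\mathcal S_\rho$ satisfies it.

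Each constraint in the AUC-based family of Vogel et al. (2021) has order two. Relevance adapts their requirement that a constraint should hold when the groups are identical. It ensures that the constraint costs no more ranking performance than exact $\alpha$-fairness. The best guarantee available at order $d$ is
$$R_d(\alpha,\beta)=\inf_{(\Phi,I)\ \alpha\text{-relevant}}\ \sup\big\{\|D_s\|_\beta:\ s\in\mathcal S_\rho,\ \Phi(s)\in I\big\}.$$

## 4 OPTIMAL GUARANTEES UNDER LISTWISE CONSTRAINTS

Throughout this section, $0<\beta\le\alpha<1$, $d\ge3$, and
$$q=\frac{(\sqrt{1-\beta}+\sqrt{\alpha-\beta})^2}{1-\alpha}\ge1,\qquad E_d=\frac{1-\alpha}{d^2}\,q^{-d/3}.$$

### 4.1 A Single Constraint

**Theorem 2.** *We have*
$$\rho\,\min\Big\{\frac\beta2,\frac{E_d}6\Big\}\ \le\ R_d(\alpha,\beta)\ \le\ 460\,\rho\,q\,(1+d\log q)^2E_d.$$
*In particular, for fixed $\alpha,\beta,\rho$:*

- *if $\beta<\alpha$, then $-\log R_d(\alpha,\beta)=\frac d3\log q+O(\log d)$;*
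- *if $\beta=\alpha$, then $R_d(\alpha,\beta)=\Theta(d^{-2})$.*

A scalar summary can therefore target a range of thresholds, even with no density assumption. The upper bound comes from a constraint $\int_0^1D_s(u)^2p(u)\,du\le c$, where $p$ is an explicit polynomial that is large on $[0,\beta]$ and small on $[\alpha,1]$.

The lower bound explains both parts of the exponent. Pairs cannot detect a balanced zigzag of length $\lambda$ in the profile, so its effect on any statistic is of order $\lambda^3$. Relevance limits this effect when the zigzag lies beyond $\alpha$. The effect is a polynomial in the position of the zigzag, so moving it to $\beta$ amplifies it by at most about $q^d$.

For Example 1, take $\alpha=\frac12$, $\beta=\frac14$ and $\rho=1$, so that $q=2+\sqrt3$. Inequality (4) below, with $M=1$ and $d=21$, gives a disparity below $10^{-3}$.

### 4.2 Arbitrary Criteria

One may also impose many constraints at once, or any nonlinear condition on the pattern probabilities. Consider first stochastic ranking policies. A *lottery* is a finitely supported distribution on $\mathcal S_\rho$. One score is drawn per list, so pattern probabilities are averaged. In this setting the exponent of Theorem 2 is optimal for all criteria.

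**Corollary 1.** *There are two lotteries with the same pattern probabilities up to order $d$ such that every score in the first is $\alpha$-fair, while every score in the second has $\|D_s\|_\beta\ge\rho\min\{\beta/2,E_d/6\}$.*

*Conversely, if a lottery has the same pattern probabilities up to order $d$ as a lottery of $\alpha$-fair scores, then $\mathbb E\|D_s\|_\beta$ is at most the upper bound of Theorem 2.*

Without lotteries, all the statistics must be matched by two individual scores. This is still possible.

**Theorem 3.** *There are $s_-,s_+\in\mathcal S_\rho$ with $\pi_w(s_-)=\pi_w(s_+)$ for all $|w|\le d$, such that $s_-$ is $\alpha$-fair and*
$$D_{s_+}(u)\ \ge\ \rho\,(1-\alpha)\,u\,\Big(\frac{1-\alpha}{3(d^2+1)^2}\Big)^{d+1}\qquad\text{for all }u\in[0,\alpha].$$

Hence no criterion of finite order that admits all $\alpha$-fair scores enforces exact parity at even one level of $(0,\alpha]$. To guarantee $\|D_s\|_\beta\le\varepsilon$, it needs order at least $(\frac14-o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

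### 4.3 Constraints with a Tolerance

Estimated constraints need some slack. Let $W$ be the word obtained by drawing $d$ individuals independently from the uniform mixture of the four laws and sorting them by decreasing score.

**Proposition 1.** *Let $\Phi(s)=\mathbb E\,\psi(W)$ with $|\psi|\le1$, and let $(\Phi,I)$ be $\alpha$-relevant. For every $\tau>0$, some $s\in\mathcal S_\rho$ has $\Phi(s)$ within $\tau$ of $I$ and $\|D_s\|_\beta=\frac\rho2\min\{\beta,\tau^{1/3}/d\}$.*

## 5 DISCUSSION

The grid of Vogel et al. (2021) is the best possible family of signed constraints. The weakness of the AUC, however, comes from its order: a single scalar summary of logarithmic order controls a range of thresholds, and we have identified the exact constant in that order.

These are statements about population quantities. By Proposition 1, a tolerance $\tau$ costs a disparity of order $\tau^{1/3}$ for fixed $d$, whereas it adds only $\tau$ for pointwise constraints. The grid thus keeps an advantage in stability.

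One gap remains. For arbitrary criteria applied to individual scores, Theorems 2 and 3 place the best guarantee between $e^{-O(d\log d)}$ and $e^{-\Omega(d)}$ when $\beta<\alpha$. We do not know the true rate in this case.

# SUPPLEMENTARY MATERIAL

## A Preliminaries

**Model scores.** Let $\mathcal D$ be the set of $2\rho$-Lipschitz functions on $[0,1]$ that vanish at both ends. Fix any $\nu\in[0,1]$. For $D\in\mathcal D$, define a score $s_D$ through the laws of $1-s_D(X)$:

- positives of groups 0 and 1 have densities $1-D'/2$ and $1+D'/2$ on $(0,1)$;
- negatives of both groups have density $\nu$ on $(0,1)$ and $1-\nu$ on $(1,2)$.

Then $s_D\in\mathcal S_\rho$ has profile $D$, and exchanging the groups gives $s_{-D}$. All our examples have this form. With $\nu=0$ they rank perfectly. With $\nu=1$ all four densities lie in $[1-\rho,1+\rho]$, although they need not be continuous.

**Iterated integrals.** For a word $a=a_1\cdots a_k$ in the two letters $du$ and $dD$, let
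$$J_a(D)=\int_{0<u_1<\dots<u_k<1}a_1(u_1)\cdots a_k(u_k),\qquad J_\emptyset=1.$$

**Lemma 1.** *(a) If $p$ is a polynomial of degree at most $d-3$, then $s\mapsto\int_0^1D_s^2\,p\,du$ is a statistic of order $d$.*

*(b) If $\Phi$ has order $d$, then $D\mapsto\Phi(s_D)$ is a linear combination of the $J_a$ with $|a|\le d$.*

*Proof.* (a) View $r_0,r_1$ as functions of $u$. Their iterated integrals are pattern probabilities. Since $du=(dr_0+dr_1)/2$ and $dD_s=dr_1-dr_0$, each $J_a(D_s)$ has order $|a|$. Now write $D_s(u)^2u^j$ as an integral over $[0,u]^{j+2}$ and split this cube into simplices. This expresses $\int D_s^2u^j\,du$ as a sum of $J_a(D_s)$ with $|a|=j+3$.

(b) Split the event defining $\pi_w$ according to how many draws have $1-s_D(X)\in(0,1)$. These draws form a prefix of $w$, and their laws there are $du\mp dD/2$ or $\nu\,du$. The other draws contribute a factor independent of $D$. ∎

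**Concatenation.** A *copy of $D\in\mathcal D$ of length $\lambda$* is the function $u\mapsto\lambda D(u/\lambda)$ on $[0,\lambda]$. Placing copies of $D_1,D_2,D_3$ end to end, with lengths $\lambda_1+\lambda_2+\lambda_3=1$, gives some $D\in\mathcal D$. Splitting the domain of integration yields Chen's identity:
$$J_a(D)=\sum_{a=a^1a^2a^3}\ \prod_{i=1}^3\lambda_i^{|a^i|}J_{a^i}(D_i).\tag{1}$$

**The zigzag.** Let $V\in\mathcal D$ be piecewise linear, with values $0,\rho/2,-\rho/2,0$ at $0,\frac14,\frac34,1$. Since $V(1)=0$ and $\int_0^1V=0$,
$$J_a(V)=J_a(0)\qquad\text{for }|a|\le2.\tag{2}$$

**Polynomial inequalities** (Rivlin, 1990). Let $T_d$ be the Chebyshev polynomial, so that $T_d(\cosh x)=\cosh dx$. If $Q$ has degree at most $d$ and $|Q|\le1$ on $[0,1]$, then:

- $|Q'|\le2d^2$ on $[0,1]$ (Markov's inequality);
- $|Q(-x)|\le T_d(1+2x)$ for $x\ge0$ (Chebyshev's growth bound).

Below we write $\ell=1-\alpha$ and $\delta=(\alpha-\beta)/\ell$. Then $\log q=\operatorname{arccosh}(1+2\delta)$.

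## B Proof of Theorem 1

*Part 1.* Let $x$ range over the boundary of the cube $[-\rho h,\rho h]^{m+1}$. Let $D_x$ be the piecewise linear function with value $x_k$ at $(k-\frac12)h$, for $k=1,\dots,m+1$, and value zero at $0$ and on $[(m+1)h,1]$. Its slopes are at most $2\rho$ in absolute value. Since $(m+\frac12)h\le\beta$, we have $\|D_x\|_\beta=\rho h$.

Evaluating the $m$ criteria at $s_{D_x}$ defines a continuous odd map from the boundary of the cube to $\mathbb R^m$. By the Borsuk–Ulam theorem, it has a zero.

*Part 2.* The profile vanishes at $0,h,\dots,mh$ and at $1$. For either value of $h$, every point of $[0,\beta]$ lies within $h/2$ of one of these points. The Lipschitz bound gives the claim. ∎

## C Proof of Theorem 2

### C.1 Upper Bound

Let $M\ge1$ be an integer with $n:=d+1-4M\ge0$. Let $K$ be the Fejér polynomial of degree $M-1$, defined by
$$K(\sin^2\theta)=\Big(\frac{\sin M\theta}{M\sin\theta}\Big)^2,\qquad\text{that is,}\qquad K(v)=\prod_{j=1}^{M-1}\Big(1-\frac v{\sin^2(j\pi/M)}\Big).$$
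Then $0\le K(v)\le\min\{1,(M^2v)^{-1}\}$ on $[0,1]$, and $K(v)\ge1$ for $v\le0$. With $v=(u-\alpha)/\ell$, put
$$p(u)=\big(1+T_n(1-2v)\big)K(v)^4,\qquad\Phi(s)=\int_0^1D_s(u)^2p(u)\,du.$$
The polynomial $p$ has degree $d-3$, so $\Phi$ has order $d$ by Lemma 1. Moreover $p\ge0$ on $[0,1]$, and $p\ge T_n(1+2\delta)\ge q^n/2$ on $[0,\beta]$.

*Relevance.* If $s\in\mathcal S_\rho$ is $\alpha$-fair, then $|D_s(u)|\le2\rho\ell v$ on $[\alpha,1]$. Hence
$$\Phi(s)\le8\rho^2\ell^3\int_0^\infty v^2\min\{1,(M^2v)^{-4}\}\,dv=\frac{32}3\rho^2\ell^3M^{-6}=:c.$$
So the constraint $\Phi\le c$ is $\alpha$-relevant.

*Guarantee.* Let $s\in\mathcal S_\rho$ and $\eta=\|D_s\|_\beta=|D_s(u_0)|$ with $u_0\le\beta$. Since $D_s(0)=0$, the interval $[u_0-\eta/(2\rho),u_0]$ lies in $[0,\beta]$. On this interval $|D_s(u)|\ge\eta-2\rho(u_0-u)$. Therefore
$$\Phi(s)\ge\frac{q^n\,\|D_s\|_\beta^3}{12\rho}.\tag{3}$$
Thus $\Phi(s)\le c$ implies
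$$\|D_s\|_\beta\le128^{1/3}\,\rho\,\ell\,M^{-2}\,q^{(4M-1-d)/3}.\tag{4}$$

*Choice of $M$.* Let $x=d/(4(1+d\log q))$ and $M=\max\{1,\lfloor x\rfloor\}$. Then $4M\le d+1$, $M\ge x/2$ and $(M-1)\log q\le\frac14$. The right side of (4) is therefore at most
$$128^{1/3}\cdot64\,e^{1/3}\,\rho\,q\,(1+d\log q)^2E_d,$$
and the numerical factor is below 460. ∎

### C.2 Lower Bound

Let $(\Phi,I)$ have order $d$. We use only that $\Phi(s_D)\in I$ for all $D$ in
$$\mathcal F=\{D\in\mathcal D:\ D=0\text{ on }[0,\alpha]\}.$$

*Step 1: a fair score with maximal slack.* The set $\mathcal F$ is convex. The map $D\mapsto\Phi(s_D)$ is bounded, and by Lemma 1 it is polynomial along segments. Its values on $\mathcal F$ thus form an interval, whose closure we write as $[c_0-r,c_0+r]\subset I$, with $r\ge0$.

Choose $D^*\in\mathcal F$ with $\Phi(s_{D^*})=c_0$. Since $D^*(\beta)=0$, its restriction to $[\beta,1]$ is a copy of some $U\in\mathcal D$.

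*Step 2: a polynomial family.* For $t,\sigma\in[0,1]$, let $D^1_{t,\sigma}$ be the concatenation of copies of $0$, $V$ and $U$ with lengths
$$t,\qquad\sigma(1-t),\qquad(1-\sigma)(1-t).$$
Let $D^0_{t,\sigma}$ be the same concatenation with $0$ in place of $V$. Define
$$P(t,\sigma)=\Phi(s_{D^1_{t,\sigma}})-\Phi(s_{D^0_{t,\sigma}}).$$
By Lemma 1 and (1), $P$ is a polynomial of degree at most $d$ in each variable. By (2), it is divisible by $\sigma^3$.

*Step 3: the zigzag beyond $\alpha$.* For $t\in[\alpha,1]$, both profiles belong to $\mathcal F$, so $|P(t,\sigma)|\le2r$ for all $\sigma\in[0,1]$. Applying Markov's inequality three times gives $|\partial_\sigma^3P|\le16d^6r$. Taylor's formula at $\sigma=0$ then yields
$$|P(t,\sigma)|\le\tfrac83\,d^6\sigma^3r\qquad\text{for }t\in[\alpha,1].$$

*Step 4: extrapolation.* Put $\lambda=\min\{\beta,E_d/3\}$, $t=\beta-\lambda$ and $\sigma=\lambda/(1-t)\le\lambda/\ell$. Chebyshev's growth bound in the variable $t$ gives
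$$|P(t,\sigma)|\le\tfrac83\,d^6(\lambda/\ell)^3\,r\;T_d(1+2\delta+2\lambda/\ell).$$
The function $x\mapsto\operatorname{arccosh}(1+2x)=2\operatorname{arsinh}\sqrt x$ is concave and vanishes at zero, so it is subadditive. It is also at most $2\sqrt x$. Since $\lambda/\ell\le1/(3d^2)$, the Chebyshev factor is at most $q^de^{2/\sqrt3}\le4q^d$. Also $d^6(\lambda/\ell)^3\le q^{-d}/27$. Hence
$$|P(t,\sigma)|\le\tfrac{32}{81}\,r.$$

*Conclusion.* For these parameters $D^0_{t,\sigma}=D^*$. So $\Phi(s_{D^1_{t,\sigma}})$ lies in $[c_0-r,c_0+r]\subset I$, and this score satisfies the constraint. Its profile contains a copy of $V$ on $[\beta-\lambda,\beta]$, of height $\rho\lambda/2=\rho\min\{\beta/2,E_d/6\}$. ∎

## D Proofs of the Remaining Results

### D.1 Proof of Corollary 1

Let $\mathcal U=\{D\in\mathcal D:\|D\|_\beta\ge\rho\min\{\beta/2,E_d/6\}\}$. By the Arzelà–Ascoli theorem, $\mathcal F$ and $\mathcal U$ are compact for uniform convergence. In $\mathcal D$, uniform convergence implies weak-* convergence of the derivatives. Induction on $|a|$ then shows that the iterated integrals up to a variable endpoint converge uniformly, so each $J_a$ is continuous.

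The images of $\mathcal F$ and $\mathcal U$ under $D\mapsto(\pi_w(s_D))_{|w|\le d}$ therefore have compact convex hulls. If the hulls were disjoint, a strictly separating hyperplane would give a constraint satisfied on all of $\mathcal F$ and nowhere on $\mathcal U$. This contradicts Section C.2. A common point of the hulls provides the two lotteries.

For the converse, the statistic of Section C.1 has mean at most $c$ under both lotteries. Average (3) and apply Jensen's inequality. ∎

### D.2 Proof of Theorem 3

The next identity is a form of the one proved by Yang and Liu (2008) for Uhrig's sequence. We include a proof for completeness.

**Lemma 2.** *For an integer $N\ge1$, define $g$ on $[0,1]$ by $g(\sin^2(\theta/2))=\operatorname{sgn}\sin N\theta$, $\theta\in[0,\pi]$. Let $P_1,\dots,P_k$ be polynomials with $\sum_i(\deg P_i+1)<N$, and let $e_1,\dots,e_k\in\{0,1\}$ have odd sum. Then*
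$$\int_{0<t_1<\dots<t_k<1}\ \prod_{i=1}^kP_i(t_i)\,g(t_i)^{e_i}\,dt_i=0.$$

*Proof.* For $\theta\in\mathbb R$, set
$$f_i(\theta)=\tfrac12P_i(\sin^2(\theta/2))\,\sin\theta\,(\operatorname{sgn}\sin N\theta)^{e_i},\qquad F_0=1,\qquad F_j(\theta)=\int_0^\theta F_{j-1}f_j.$$
The integral in the statement is $F_k(\pi)$. Put $n_j=\sum_{i\le j}(\deg P_i+1)$. We claim that $F_j$ is $2\pi$-periodic, and that:

- if $e_1+\dots+e_j$ is even, $F_j$ is even with Fourier spectrum in $2N\mathbb Z+[-n_j,n_j]$;
- if it is odd, $F_j$ is odd with spectrum in $N+2N\mathbb Z+[-n_j,n_j]$.

The function $\operatorname{sgn}\sin N\theta$ is odd, with spectrum in $N+2N\mathbb Z$. By induction, $F_{j-1}f_j$ has its spectrum in the set claimed for $F_j$, and has the opposite parity.

In the first case this integrand is odd, so its primitive is periodic and even. Integration can add only the frequency zero, which is allowed. In the second case the integrand is even, and has mean zero because $n_j<N$. Its primitive from zero is periodic and odd, with the same spectrum.

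This proves the claim. Finally, a continuous odd $2\pi$-periodic function vanishes at $\pi$. ∎

*Construction.* We stretch the first interval on which $g=1$ over the whole fair range by a Möbius map. We then choose an amplitude that cancels the pole of this map. Let
$$N=d^2+1,\qquad\kappa=\frac{\ell}{2N^2},\qquad L=\frac{1+\alpha}2,\qquad u(t)=L\,\frac{(1+\kappa)\,t}{t+\kappa}.$$
The map $u$ is an increasing bijection from $[0,1]$ to $[0,L]$. Define $D_\pm$ on $[0,L]$ by $D_\pm(0)=0$ and
$$D_\pm'(u(t))=\frac{\rho\ell}2\,\big(1\pm g(t)\big)\Big(\frac{t+\kappa}{1+\kappa}\Big)^{d+1}\in[0,\rho\ell].$$

*Equality of the statistics.* Since $du=L\kappa(1+\kappa)(t+\kappa)^{-2}dt$, for $0\le j\le d-1$ we have
$$u^j\,dD_\pm=C_j\,t^j(t+\kappa)^{d-1-j}\,\big(1\pm g(t)\big)\,dt,\tag{5}$$
where $C_j$ does not depend on the sign.

Consider an iterated integral over $[0,L]$ of length at most $d$, with $k\ge1$ letters $dD_\pm$. Integrating out the letters $du$ leaves a linear combination of the integrals
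$$\int_{0<u_1<\dots<u_k<L}\ \prod_{i=1}^ku_i^{j_i}\,dD_\pm(u_i),\qquad j_i\le d-1.$$
Substitute (5) and expand the product. Terms with an even number of factors $g$ are the same for both signs. The other terms vanish by Lemma 2, because $kd<N$. So all iterated integrals of length at most $d$ agree on $[0,L]$.

In particular, $0\le D_+(L)=D_-(L)\le\rho\ell=2\rho(1-L)$. Extend both functions linearly to the value zero at $1$. Then $D_\pm\in\mathcal D$, and splitting the integrals at $L$ gives $J_a(D_+)=J_a(D_-)$ for $|a|\le d$. By Lemma 1, the scores $s_\pm=s_{D_\pm}$ have the same pattern probabilities up to order $d$.

*Fairness.* We have $g=1$ on $(0,t_1)$, where $t_1=\sin^2(\pi/(2N))\ge N^{-2}$. Moreover,
$$u(t_1)\ge\frac L{1+\ell/2}=\frac{1+\alpha}{3-\alpha}\ge\alpha.$$
On $(0,\alpha)$, therefore, $D_-'=0$ and $D_+'\ge\rho\ell\,(\kappa/(1+\kappa))^{d+1}$. The bound $\kappa/(1+\kappa)\ge\ell/(3N^2)$ completes the proof. ∎

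### D.3 Proof of Proposition 1

Let $\lambda=\min\{\beta,\tau^{1/3}/d\}$. Let $D$ be a copy of $V$ of length $\lambda$, followed by zero, so that $\|D\|_\beta=\rho\lambda/2$. Compare the laws of $W$ under $s_D$ and under the model score $s_0$ with zero profile.

By (1) and (2), outcomes in which at most two draws have $1-s(X)\in(0,\lambda)$ contribute equally to both laws. The remaining outcomes have probability at most $\binom d3\lambda^3$ under each. Hence
$$|\Phi(s_D)-\Phi(s_0)|\le2\tbinom d3\lambda^3\le\tau,$$
and $\Phi(s_0)\in I$ by relevance. ∎
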